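# A Sharp Hölder Threshold for Global Asymptotic Funnel Tracking of Uncertain Lipschitz Systems with Bounded Controller States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how regular a finite-dimensional feedback can be if it tracks general references asymptotically, under unknown dynamics, while its states remain bounded. We consider high-order control-affine MIMO systems that are Lipschitz in state and time on bounded sets of states. The input matrix has positive definite symmetric part, and the internal dynamics are bounded-input bounded-state stable. The reference and its derivatives up to the system order are bounded and Lipschitz. Let the controller have an $\alpha$-Hölder vector field and a $\beta$-Hölder output map. For $\alpha+\beta<1$, we construct a model-free controller which, started from a prescribed internal state, confines the error to a non-vanishing funnel and drives it to zero from every initial condition of the plant. For $\alpha+\beta>1$, every controller fails on a generic scalar plant with a sinusoidal reference. For a common exponent, the threshold is therefore $1/2$. The case $\alpha+\beta=1$ is left open. The construction is an existence result and relies on exact arithmetic.

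## I. Introduction

Funnel and Prescribed Performance control keep the tracking error of an unknown nonlinear system within given bounds [2], [3]. Making the error vanish is harder, since the controller must then produce an unknown, persistently varying input from an error that tends to zero.

Existing designs achieve this in three ways. The first lets the funnel shrink to zero, so that a gain diverges [4]. The second restricts the steady-state input, through an internal model of the reference [5] or a continuous output map tailored to the plant [6]. The third uses a discontinuity. It may act on the input directly [7], or under an integral, as in the super-twisting and RISE algorithms [8], [9]. The recent work [10] combines RISE with a funnel, for SISO systems with $C^2$ data and sufficiently large gains. Its input is continuous in time, but its vector field is discontinuous.

Barrier Integral Control (BRIC), introduced by Verginis [1], is designed to avoid both diverging gains and discontinuities. It combines a reciprocal barrier with two smooth integrators. In exchange, [1, Assumption 4] requires the dynamics along the reference to be constant up to a square-integrable term, and general references are left for future work. This raises a quantitative question which, to our knowledge, has not been posed: *how much of the smoothness of BRIC must be given up to remove that assumption?* The closest answer is due to Bin, Astolfi and Marconi [11]. They exhibit a regulation problem for which no smooth finite-dimensional regulator is robust to $C^0$ perturbations of the plant.

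This paper locates the threshold. Let $\alpha$ and $\beta$ be the Hölder exponents of the controller's vector field and output map.

- If $\alpha+\beta<1$, the barrier of BRIC, an adaptive gain and a time-invariant Hölder filter achieve global asymptotic funnel tracking with bounded signals, for Lipschitz data (Theorem 1). No exosystem, gain condition, or known bound on the dynamics is needed.
- If $\alpha+\beta>1$, no finite-dimensional controller does so, even a time-varying one (Theorem 2). In particular, locally Lipschitz controllers fail for generic $C^m$ plants, for every finite $m\ge1$.

The construction uses several known ideas. Hölder vector fields can have many solutions through each point [12], and a single differential equation can approximate all continuous functions [13], [14]. Here the state must in addition stay bounded, and the right solution must be selected causally by feedback. We pass to finite dimensions with the theorem of Hunt and Kaloshin [15], in the way that projections are used for attractors in [16]. We simulate a recursion with two alternating registers, as in [17]. The recursion itself is a variant of time-delay control [18] with back-calculation anti-windup. The main new ingredient is a causal, continuous, multiscale code for Lipschitz signals whose range has finite box-counting dimension.

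Sec. II states the problem. Secs. III and IV treat the two sides of the threshold, and Sec. V concludes. The filter is constructed in the Appendix.

## II. Problem Formulation

As in [1], the plant is
$$
\dot x_i=x_{i+1}\ \ (1\le i<k),\qquad \dot x_k=F(x,z,t)+G(x,z,t)u,\qquad \dot z=F_z(x,z,t),\tag{1}
$$
with $x_i,u\in\mathbb R^n$ and $z\in\mathbb R^{n_z}$. The maps $F,G,F_z$ are unknown, and only $x=(x_1,\dots,x_k)$ is measured. Given a reference $x_{\rm d}$ and $\lambda>0$, set
$$
e_i=x_i-x_{\rm d}^{(i-1)},\qquad e=(e_1,\dots,e_k),\qquad s=\sum_{\ell=0}^{k-1}\binom{k-1}{\ell}\lambda^\ell e_{k-\ell}.
$$
Since $s=(\frac{d}{dt}+\lambda)^{k-1}e_1$, bounded $s$ implies bounded $e$, and $s\to0$ implies $e\to0$.

The objectives are $e(t)\to0$, boundedness of all signals, and $|s_j(t)|<\phi_j(t)$ for $t>0$ and $1\le j\le n$. We require that $\phi_j^{-2}$ extend to a bounded $C^1$ function on $[0,\infty)$ with bounded derivative. It must vanish at $0$ and be bounded away from zero on $[t',\infty)$ for each $t'>0$. The funnel is thus infinitely wide at $t=0$ and does not close. An example is $\phi_j(t)=t^{-1}\exp(-t)+1/2$.

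**Assumption 1.** For every compact set $\mathcal C\subset\mathbb R^{kn+n_z}$, the maps $F,G,F_z$ are bounded and Lipschitz on $\mathcal C\times[0,\infty)$.

**Assumption 2.** On every such set, $G+G^\top$ is uniformly positive definite.

**Assumption 3.** If $x$ is bounded on $[0,T)$, with $T\le\infty$, then so is $z$.

**Assumption 4.** The functions $x_{\rm d},\dot x_{\rm d},\dots,x_{\rm d}^{(k)}$ are bounded and Lipschitz.

None of the bounds is known to the controller. Assumptions 1–3 correspond to those of [1], with Lipschitz instead of continuous dependence on time, and with uniformity in time made explicit. Assumption 4 replaces the square-integrability condition of [1], and allows persistent, aperiodic references.

**Definition 1.** Let $\alpha,\beta\in(0,1]$. A finite-dimensional controller
$$
\dot x_c=f_c(t,x_c,e),\qquad u=h_c(t,x_c,e)
$$
is *of class $(\alpha,\beta)$* if the following holds for some $e_*>0$. For every $R$, the maps $f_c$ and $h_c$ are respectively $\alpha$-Hölder and $\beta$-Hölder in $(x_c,e)$ on $\{\|x_c\|\le R,\ \|e\|\le e_*\}$, uniformly in $t$.

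Nothing is required for large errors, so barrier functions are allowed. BRIC is of class $(1,1)$.

## III. Hölder Barrier Integral Control

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\Pi$ denote the Euclidean projection onto the closed unit ball of $\mathbb R^n$.

**Step I:** We use the barrier of [1]:
$$
\zeta_j=s_j\sqrt{\frac{1+\phi_j^{-2}}{1+s_j^2}},\qquad \chi_j=\frac{\zeta_j}{1-\zeta_j^2},\qquad V(t,s)=\tfrac12\|\chi\|^2,\qquad B=\nabla_sV .
$$
The inequality $|\zeta_j|<1$ always holds at $t=0$. For $t>0$ it is equivalent to $|s_j|<\phi_j$.

**Step II:** The controller is
$$
u=-\hat d\,\big(B+\Pi(\hat d^{\,4}h(w))\big),\qquad \dot{\hat d}=\|B\|^2,\qquad \dot w=f(w,s,B,\hat d),\tag{2}
$$
with $\hat d(0)=1$ and $w(0)=w^\circ$. The filter $(f,h,w^\circ)$ takes the place of the second integrator of BRIC.

**Step III:** We specify the signal $y$ that the filter must reproduce. Divide each interval $[l,l+1]$, $l=0,1,\dots$, into $2^l$ equal parts. Call the resulting points $0=t_0<t_1<\cdots$, and let $T_\nu=t_{\nu+1}-t_\nu\le2^{1-t_\nu}$. For $i=1,2,3$, let $\omega_{\nu,i}\ge0$ be smooth, with integral one, and supported in the interior of the $i$-th third of $[t_\nu,t_{\nu+1}]$. Define
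$$
Z_\nu=\int\big(-\dot\omega_{\nu,1}\,s,\ \omega_{\nu,1}B,\ \omega_{\nu,1}\hat d\big)\,dt .\tag{3}
$$
In this integrand, the entries of $s$ and $B$ are clipped to $[-K_\nu,K_\nu]$ and $\hat d$ to $[1,K_\nu]$, where $K_\nu=(1+t_\nu)^2$. When the clipping is inactive, $Z_\nu$ is an average of $(\dot s,B,\hat d)$.

Set $y_0=y_1=0$. For $\nu\ge1$, write $Z_{\nu-1}=(\bar\sigma,\bar B,\bar d)$ and set
$$
\bar r_\nu=\frac{\bar\sigma}{\bar d^{2}}+\bar B+\Pi(\bar d^{4}y_\nu)-\bar d^{4}y_\nu,\qquad
y_{\nu+1}=\Pi\big(y_\nu+T_\nu\Pi(\bar r_\nu/T_\nu)\big).\tag{4}
$$
Let $y$ be the piecewise affine function with $y(t_\nu)=y_\nu$. It is $1$-Lipschitz and satisfies $\|y\|\le1$.

***Control design philosophy:*** The recursion (4) searches for the input that gives $\dot s=-\hat d^2B$. Its gain $1/T_\nu$ diverges, so it cannot be implemented directly within Definition 1. However, solutions of an $\alpha$-Hölder equation can separate like $t^{1/(1-\alpha)}$, and a $\beta$-Hölder output magnifies this to $t^{\beta/(1-\alpha)}$. When $\alpha+\beta<1$, this is fast enough to follow a corner of $y$.

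Following corners at all times calls for one register per time scale. Analog registers would make the dimension infinite, while rounding is a discrete decision, which a continuous system cannot make in bounded time [19]. We therefore let a register lie between two grid values only while its position is determined by the next finer register. This keeps the code continuous and its dimension bounded. The outcome is the next lemma, proved in the Appendix.

**Lemma 1.** *There exist $N$, a point $w^\circ\in\mathbb R^N$, a bounded globally $\alpha$-Hölder map $f$, and a bounded globally $\beta$-Hölder map $h$, depending only on $n,\alpha,\beta$, with the following property. For every continuous input $(s,B,\hat d)$ on $[0,\infty)$, the filter in (2) has a unique solution. This solution is bounded, and*
$$
\|h(w(t))-y(t)\|\le\sqrt n\,2^{-t},\qquad t\ge0.\tag{5}
$$

With this filter, (2) is of class $(\alpha,\beta)$. The first main result follows.

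**Theorem 1.** *Let $\alpha+\beta<1$ and let Assumptions 1–4 hold. For every $(x(0),z(0))$, the closed loop (1), (2) has a solution. Every maximal solution is defined on $[0,\infty)$ and satisfies:*

1. *$|s_j(t)|<\phi_j(t)$ for all $t>0$ and all $j$;*
2. *$x,z,w,\hat d,B$ and $u$ are bounded;*
3. *$\lim_{t\to\infty}e(t)=0$.*

**Remark 1 (Scope of the construction).** The closed-loop vector field is continuous, and solutions are classical. The dimension $N$ is large and is not optimized. Conclusions 2 and 3 rely on the exact initial state $w^\circ$ and on exact arithmetic, because the filter stores information at ever smaller amplitudes. We claim no convergence rate and do not treat input saturation.

*Proof.* We first establish the funnel bound. We then show that an unbounded $\hat d$ would make the search (4) succeed, which in turn bounds $\hat d$. Positive constants $c,C$ may depend on the solution, but not on time.

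**1) Funnel confinement and global existence.** Peano's theorem gives a solution with $|\zeta_j|<1$. Let $[0,t_{\max})$ be its maximal interval. The signal $s$ is bounded near $t=0$ by continuity, and afterwards by the funnel. Hence $e,x,z$ are bounded. Moreover,
$$
\dot s=\Phi+Gu,\qquad \Phi=F-x_{\rm d}^{(k)}+\sum_{\ell=1}^{k-1}\binom{k-1}{\ell}\lambda^\ell e_{k-\ell+1},
$$
where $\Phi$ and $G$ are bounded and $G+G^\top\ge cI$.

Along the solution, $\partial\zeta_j/\partial s_j\ge c$, $d\chi_j/d\zeta_j\ge1$, and $|\partial_t\zeta_j|\le C|\zeta_j|$. Therefore
$$
\|s\|+\|\chi\|\le C\|B\|,\qquad |\partial_tV|\le C\|B\|\min\{1,\|B\|\}.\tag{6}
$$
Since $\|\Pi\|\le1$ and $\hat d\ge1$, we obtain $\dot V\le-\hat d\|B\|(c\|B\|-C)$. By (6), this is negative whenever $V$ is large. Thus $V$ and $B$ are bounded, $\sup_t|\zeta_j|<1$, and $\hat d\le C(1+t)$. As $f$ is bounded, it follows that $t_{\max}=\infty$. Assumptions 1 and 4 now give, almost everywhere,
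$$
\|\dot\Phi\|+\|\dot G\|+\|\dot B\|\le C\hat d,\qquad 0\le\dot{\hat d}\le C.\tag{7}
$$

**2) Convergence of the search when $\hat d$ is unbounded.** Suppose that $\hat d\to\infty$. In this step and the next, $t$ and $\nu$ are sufficiently large. The matrix $A=I-G/\hat d$ satisfies $\|A\|\le1-c/\hat d$, and we keep this $c$ fixed. Define
$$
\mathcal R(t,v)=\Phi/\hat d^2+A\big(B+\Pi(v)\big)-v .\tag{8}
$$
At $v(t)=\hat d^4h(w(t))$, the control law gives
$$
\mathcal R(t,v(t))=\dot s/\hat d^2+B+\Pi(v(t))-v(t).\tag{9}
$$

The map $v\mapsto v+\mathcal R(t,v)$ is a contraction with constant $1-c/\hat d$. Its values are bounded, and by (7) its time derivative has norm at most $C\hat d$. Hence $\mathcal R(t,\cdot)$ has a unique zero $v^*(t)$, with $\|v^*\|\le C$ and $\|\dot v^*\|\le C\hat d^2$, and
$$
(v^*-v)^\top\mathcal R(t,v)\ge\frac c{\hat d}\|v^*-v\|^2,\qquad \|\mathcal R(t,v)\|\le2\|v^*-v\|.\tag{10}
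$$
The target $y^*=v^*/\hat d^4$ therefore satisfies $\|y^*\|\le1$ and $\|\dot y^*\|\le C/\hat d^2$.

The clipping in (3) is eventually inactive. On $[t_{\nu-1},t_\nu]$, the signals $\Phi,G,B,\hat d$ vary by $O(t_\nu2^{-t_\nu})$, and $h(w)=y_\nu+O(2^{-t_\nu})$ by (5). The expressions for $\dot s$ and $\bar r_\nu$ have Lipschitz constants polynomial in $\hat d\le C(1+t)$. Comparing (4) with (8) and (9), we obtain
$$
\|\bar r_\nu-r_\nu\|\le2^{-3t_\nu/4},\qquad r_\nu:=\mathcal R(t_\nu,\hat d^4y_\nu),\tag{11}
$$
where $\hat d$ is evaluated at $t_\nu$.

Put $E_\nu=\|y^*(t_\nu)-y_\nu\|$ and $\epsilon_\nu=2^{-t_\nu/2}$, and suppose that $E_\nu\ge\epsilon_\nu$. By (10), $\|r_\nu\|\ge c\epsilon_\nu$, and the angle between $r_\nu$ and $y^*(t_\nu)-y_\nu$ has cosine at least $c/(2\hat d)$. By (11), $\Pi(\bar r_\nu/T_\nu)$ is a unit vector within $O(2^{-t_\nu/4})=o(1/\hat d)$ of $r_\nu/\|r_\nu\|$. The outer projection in (4) does not increase the distance to $y^*$. Thus
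$$
E_{\nu+1}\le E_\nu-\frac{cT_\nu}{3\hat d}+\frac{T_\nu^2}{2\epsilon_\nu}+\frac{CT_\nu}{\hat d^2}\le E_\nu-\frac{cT_\nu}{4\hat d}.\tag{12}
$$

Since $\sum_\nu T_\nu/\hat d(t_\nu)=\infty$, we have $E_\nu<\epsilon_\nu$ for arbitrarily large $\nu$. From such an index on, the bound $E_\nu\le2\epsilon_\nu$ persists. Indeed, if $E_\nu<\epsilon_\nu$, then $E_{\nu+1}\le\epsilon_\nu+2T_\nu\le2\epsilon_{\nu+1}$. Otherwise, the decrease in (12) exceeds $T_\nu\epsilon_\nu\ge2(\epsilon_\nu-\epsilon_{\nu+1})$. Together with (5) and (10), this yields
$$
\|\mathcal R(t,v(t))\|\le Ct^42^{-t/2}.\tag{13}
$$

**3) Boundedness of $\hat d$ and asymptotic tracking.** Write $\mathcal R=\mathcal R(t,v(t))$ and $\mathsf n=v-\Pi(v)$. Equation (8) reads
$$
\mathsf n=\Phi/\hat d^2-G\,\Pi(v)/\hat d+AB-\mathcal R .
$$
If $\mathsf n\ne0$, take the inner product with $\Pi(v)=\mathsf n/\|\mathsf n\|$. For large $\hat d$, the first two terms together contribute a negative amount. Hence, in all cases,
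$$
\|\mathsf n\|\le(1-c/\hat d)\|B\|+\|\mathcal R\|.
$$
By (9), $\dot s=\hat d^2(\mathcal R-B+\mathsf n)$. With (6), this gives
$$
\dot V\le-(c\hat d-C)\|B\|^2+C\hat d^2\|\mathcal R\| .
$$
The last term is integrable by (13). Thus $B\in L^2$, which contradicts $\hat d\to\infty$.

Consequently, $\hat d$ is bounded and $B\in L^2$. The input $u$ is bounded by (2), and $w$ by Lemma 1. By (7), $B$ is Lipschitz, so Barbalat's lemma gives $B\to0$. Then $s\to0$ by (6), and $e\to0$. ∎

## IV. Impossibility above the Threshold

The obstruction already appears for a known sinusoidal reference and the time-invariant scalar plants
$$
x_1^{(k)}=F(x_1)+u,\qquad x_{\rm d}(t)=\sin t .\tag{14}
$$
Here $F$ belongs to the Banach space $C_b^m(\mathbb R)$ of functions with bounded continuous derivatives of orders $0,\dots,m$, where $m\ge1$. Assumptions 1–4 hold for all these plants.

**Theorem 2.** *Let $\beta>m(1-\alpha)$ and fix a controller of class $(\alpha,\beta)$. Consider the set of $F\in C_b^m(\mathbb R)$ for which the closed loop with (14) has at least one solution on $[0,\infty)$ with $x_c$ bounded and $e\to0$. This set is meagre. For $m=1$, the condition on the exponents is $\alpha+\beta>1$.*

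**Remark 2 (Consequence for BRIC).** When $\alpha=1$, the theorem applies for every $m$. For a generic $F\in C_b^m$, no choice of initial conditions lets BRIC track $\sin t$ asymptotically with both integrators bounded. Hence [1, Assumption 4] cannot simply be dropped, for BRIC or for any other controller of class $(1,1)$.

*Proof.* Lowering $\alpha$ slightly, we may assume $\alpha<1$. Let $\mathcal F_R$ be the set of $F$ admitting such a solution with $\|x_c\|\le R$. It suffices to show that each $\mathcal F_R$ is nowhere dense. Suppose that it is dense in an open ball centred at $F_0$.

**1) A large family of plants.** For small $\tau>0$, let
$$
M=\lceil\ln^2\tau\rceil,\qquad T=M\tau\le1,\qquad \delta=\tau^{(m+2)/(1-\alpha)} .
$$
Fix a smooth $\omega$ supported in $(0,1)$ with integral one. For $\theta\in\{0,1\}^M$, define
$$
F_\theta(\xi)=F_0(\xi)+\epsilon\tau^m\sum_{i=0}^{M-1}\theta_i\,\omega\Big(\frac{\arcsin\xi}{\tau}-i\Big),
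$$
with the sum extended by zero outside $[0,\sin1]$. For a small $\epsilon>0$ independent of $\tau$, all $F_\theta$ lie in the ball.

For each $\theta$, choose a member of $\mathcal F_R$ within $\delta$ of $F_\theta$, and a corresponding solution. There is $t_*\in2\pi\mathbb N$ after which all $2^M$ solutions satisfy $\|e\|\le\delta$. For $t\ge t_*$, they then satisfy
$$
\dot e_k=F_\theta(\sin t)-x_{\rm d}^{(k)}+u+O(\delta).\tag{15}
$$

**2) Two plants receive almost the same input.** The ball $\|x_c\|\le R$ is covered by $C\delta^{-\dim x_c}$ sets of diameter $\delta$. For small $\tau$, this number is less than $2^M$. Hence two solutions, with $\theta\ne\theta'$, satisfy $\|x_c(t_*)-x_c'(t_*)\|\le\delta$.

The function $E=\|x_c-x_c'\|+\delta$ obeys $\dot E\le CE^\alpha$. On $[t_*,t_*+T]$, this gives $E\le CT^{1/(1-\alpha)}$, and so
$$
|u-u'|\le CT^{\beta/(1-\alpha)}=o(\tau^m).
$$
Choose $i$ with $\theta_i\ne\theta_i'$. Integrating the difference of the two equations (15) over $[t_*+i\tau,t_*+(i+1)\tau]$ gives $\epsilon\tau^{m+1}\le C\delta+o(\tau^{m+1})$. Since $\delta\le\tau^{m+2}$, this is false for small $\tau$. ∎

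## V. Conclusion

Under Assumptions 1–4, model-free asymptotic funnel tracking with finitely many bounded controller states is possible when $\alpha+\beta<1$ and impossible when $\alpha+\beta>1$. The line $\alpha+\beta=1$ remains open. So do the sharpness of the condition $\beta>m(1-\alpha)$ for $m\ge2$ and the smallest possible dimension of the filter.

## Appendix: Proof of Lemma 1

Fix $p>1$ with $\beta<1/p<1-\alpha$, and fix $\gamma\in(1-1/p,1)$. Let $\tau_j=33^{-j}$. The constant $\varepsilon\in(0,1/3]$ is chosen in Lemma 3. Parts A–C concern scalar $1$-Lipschitz signals $y:\mathbb R\to[-1,1]$.

### A. Chains of registers

Define $\operatorname{tri}(2\ell+a)=(-1)^\ell a$ for $\ell\in\mathbb Z$ and $|a|\le1$. For $\theta\in[0,1]$, let $g(\theta,\cdot)$ be the odd continuous function that equals $a/4$ on $[0,1]$, is affine on $[1,4-2\theta]$, and equals $1$ on $[4-2\theta,\infty)$. Its Lipschitz constants are at most $3/2$ in $\theta$ and $3/4$ in $a$.

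Fix a *depth* $J\ge2$ and $\sigma\in\{0,1\}$. Level $j$ has reset times $\mathcal T_j=\tau_j(\mathbb Z+\sigma/2)$. Its phase $\theta_j(t)$ is the fractional part of $t/\tau_j-\sigma/2$. Since $33$ is odd, $\mathcal T_j\subset\mathcal T_{j+1}$.

A *chain* consists of registers $q_1,\dots,q_{J+1}$, with offsets $a_j=(q_j-y)/\tau_j$. Its state $(y,q)$ is *admissible* at time $t$ if $|y|\le1$, $|a_j|\le4+2\theta_j$ for all $j$, and there are integer *labels* $\ell_j$ with
$$
q_{j-1}=\varepsilon\tau_j\big(2\ell_j+(-1)^{\ell_j}g(\theta_j,a_j)\big),\qquad 2\le j\le J.\tag{16}
$$

The chain evolves as follows. Between reset times, $q_J$, $q_{J+1}$ and the labels are constant, and (16) determines the other registers. At a reset time $t$, the levels with $t\in\mathcal T_j$ are updated in increasing order of $j$:
$$
q_j:=y\quad(j=1,\,J+1),\qquad q_j:=y+4\tau_j\operatorname{tri}\Big(\frac{q_{j-1}}{\varepsilon\tau_j}\Big)\quad(2\le j\le J).\tag{17}
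$$
Labels satisfying (16) are then chosen anew. At times in $\mathcal T_1$, the new state depends on $y(t)$ only. Each signal $y$ thus determines a chain causally on all of $\mathbb R$.

**Lemma 2.** *The evolution preserves admissibility and does not depend on the choice of labels. The admissible states at any given time embed bi-Lipschitz in $\mathbb R^7$. If $(t,t')$ contains no reset time, the state at $t'$ is a Lipschitz function of $y(t')$ and the state at $t$.*

*Proof.* Between resets, if $q_j$ is $1$-Lipschitz, then (16) shows that $q_{j-1}$ has Lipschitz constant at most $3\varepsilon\le1$. By downward induction, $|\dot a_j|\le2/\tau_j=2\dot\theta_j$ for all $j$. Hence each of the inequalities
$$
|a_j|\le4+2\theta_j,\qquad a_j\ge4-2\theta_j,\qquad a_j\le-4+2\theta_j
$$
persists until the next reset once it holds. The update (17) gives $|a_j|\le4$, and it restores (16) because $g(0,a)=a/4$ on $[-4,4]$.

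A label $\ell_j$ is ambiguous only if $|g(\theta_j,a_j)|=1$, that is, $|a_j|\ge4-2\theta_j$. In that case $g$ stays constant until the next reset, and so does $q_{j-1}$, for either label.

For fixed labels, the state is a piecewise affine function of $(y,q_J,q_{J+1})$. The admissible set is therefore a finite union of compact convex polytopes of dimension at most $3$. Differences of its points lie in finitely many subspaces of dimension at most $7$. A generic linear map to $\mathbb R^7$ is injective on each of these, which gives the embedding.

The last claim follows from the fact below, since the transition is Lipschitz for fixed labels.

(P) *A function on a finite union of compact convex polytopes that is Lipschitz on each of them is Lipschitz. Its constant depends only on the polytopes, the constants on the pieces, and its supremum.*

To see this, take points $\xi,\xi'$ in two of the polytopes. Disjoint polytopes are a positive distance apart. Otherwise, Hoffman's bound [20] gives a point of the intersection within $C\|\xi-\xi'\|$ of $\xi$, and we compare both values with the value there. ∎

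### B. A differentiable code

Choose smooth $1$-periodic functions $\varphi,\psi$ with values in $[0,1]$ such that:

- $\varphi(\theta)+\varphi(\theta+\frac12)=1$, and $\varphi=0$ within $1/8$ of $\mathbb Z$;
- $\psi=1$ on the support of $\varphi$, and $\psi=0$ within $1/16$ of $\mathbb Z$;
- $|\psi'|\le C\psi^\gamma$, which holds for a high power of a cutoff function.

Let $S$ be the odd $C^1$ function with $S=1$ on $[\frac12,\infty)$, and with $|S|<1$ and $S'=\kappa\cos^\gamma(\pi S/2)$ on $(-\frac12,\frac12)$. Here $\kappa=2\int_0^1\cos^{-\gamma}(\pi\xi/2)\,d\xi$. Let $\Gamma(r)=\kappa\operatorname{sign}(\cos\frac{\pi r}2)|\cos\frac{\pi r}2|^\gamma$, which is $\gamma$-Hölder.

Run both chains $\sigma=0,1$ with the same $y$ and $J$. We usually omit the superscript $\sigma$, and write $\varphi_j=\varphi(\theta_j)$, $\varphi_j'=\varphi'(\theta_j)$, and likewise for $\psi$. Set $c_{J+1}=q_{J+1}$ and $c_J=q_J$. Define, downward in $j$,
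$$
Y_j=\sum_\sigma\varphi_j^\sigma c_j^\sigma,\qquad \hat a_j=\frac{c_j-Y_{j+1}}{\tau_j},\qquad c_{j-1}=\varepsilon\tau_j\big(2\ell_j+(-1)^{\ell_j}S(\hat a_j)\big).\tag{18}
$$
The last formula is used for $2\le j\le J$. For $j>J+1$, put $Y_j=Y:=Y_{J+1}$ and $\hat a_j=0$. The *code* of $y$ at depth $J$ is the square-summable sequence
$$
W=\big(\cos2\pi t,\ \sin2\pi t,\ 2\tau_J^p,\ Y_1,\ (U_j^\sigma)_{j\ge1,\ \sigma=0,1}\big),\qquad U_j=\tau_j^p\psi_j\hat a_j .
$$

**Lemma 3.** *For sufficiently small $\varepsilon$, the following hold uniformly in $y$ and $J$.*

*(a) $W$ is independent of the choice of labels and is $C^1$ in time. Both $W$ and $\dot W$ are bounded, and $|Y-y|\le7\tau_{J+1}$.*

*(b) Let $\Delta$ denote the difference between two codes, whose signals, depths and times may all differ. Then*
$$
\|\Delta\dot W\|\le C\|\Delta W\|^{1-1/p},\qquad|\Delta Y|\le C\|\Delta W\|^{1/p}.
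$$

*(c) For each $i\ge2$, the set of all values of all codes is covered by $C^i$ balls of radius $C\tau_i^p$. It also lies within $C\tau_i^p$ of a subspace of dimension $2i+4$.*

*Proof.* In (a) and (b), constants do not depend on $\varepsilon$.

**(a)** Comparing (16) and (18) gives $|c_j-q_j|\le\tau_{j+1}$. Hence $|c_j-y|\le7\tau_j$, $|Y_j-y|\le7\tau_j$ and $|\hat a_j|\le14$ for $j\le J+1$. For $j\le J$, we also get $|\hat a_j-a_j|\le8/33$, so
$$
|a_j|\ge1\quad\Longrightarrow\quad S(\hat a_j)=\operatorname{sign}a_j.\tag{19}
$$
If $\ell_j$ is ambiguous, then $|a_j|\ge2$, and (19) gives $c_{j-1}=q_{j-1}$ for either label. This argument uses only admissibility.

We next show, by downward induction, that $c_j$ is $C^1$ near every time at which $q_j$ does not jump. This also makes $Y_j$ and $U_j$ of class $C^1$ everywhere, since $\varphi_j$ and $\psi_j$ vanish near $\mathcal T_j$. The claim is clear for $j=J,J+1$.

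Suppose that $q_{j-1}$ does not jump at $t$. Then the same label $\ell_j$ can be used on both sides of $t$. If $q_j$ does not jump either, the claim follows from (18). If it does jump, (17) gives $a_j(t^+)=4g(1,a_j(t^-))$. This map is the identity on $[-1,1]$. So $a_j(t^-)$ and $a_j(t^+)$ have modulus greater than $1$ and the same sign. By (19), $c_{j-1}$ is constant near $t$.

Away from reset times, differentiation of (18) gives
$$
\dot Y_j=\sum_\sigma(\varphi_j\dot c_j+\varphi_j'\hat a_j),\qquad \dot c_{j-1}=\varepsilon\Gamma_j\,(\dot c_j-\dot Y_{j+1}),\qquad \Gamma_j:=\Gamma\Big(\frac{c_{j-1}}{\varepsilon\tau_j}\Big).\tag{20}
$$
Here we used $\sum_\sigma\varphi_j'=0$ and $\Gamma_j=(-1)^{\ell_j}S'(\hat a_j)$. For small $\varepsilon$, downward induction gives $|\dot c_j|\le1/2$ and $|\dot Y_j|\le C$. Finally,
$$
\dot U_j=\tau_j^{p-1}\big(\psi_j'\hat a_j+\psi_j(\dot c_j-\dot Y_{j+1})\big),\qquad j\le J+1,\tag{21}
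$$
so $|\dot U_j|\le C\tau_j^{p-1}$ for all $j$.

**(b)** By continuity, we may assume that neither time is a reset time. Let $D=\|\Delta W\|$, which is bounded, and let $\eta_j=D/\tau_j^p$. For a quantity $\mathsf a$, write $\underline{\mathsf a}$ and $\overline{\mathsf a}$ for the smaller and the larger of its two absolute values. We shall use
$$
|\Delta(\mathsf{ab})|\le\underline{\mathsf a}\,|\Delta\mathsf b|+\overline{\mathsf b}\,|\Delta\mathsf a|,\qquad \underline{\mathsf a}\,|\Delta\mathsf b|\le|\Delta(\mathsf{ab})|+\overline{\mathsf b}\,|\Delta\mathsf a|.\tag{22}
$$

The first two entries of $W$ show that $\varphi_j,\varphi_j',\psi_j,\psi_j'$ differ by at most $CD/\tau_j\le C\eta_j$. Applying (22) to $U_j$ gives $\underline{\psi_j}|\Delta\hat a_j|\le C\eta_j$. Moreover, $Y_j-Y_{j+1}=\tau_j\sum_\sigma\varphi_j\hat a_j$ and $\varphi_j+|\varphi_j'|\le C\psi_j$. Hence
$$
|\Delta(Y_j-Y_{j+1})|\le C\tau_j\min\{1,\eta_j\}.
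$$
Summing over all $j$ gives $|\Delta Y|\le CD^{1/p}$. Summing up to $j$ gives $|\Delta Y_{j+1}|\le C\tau_j\eta_j$. Consequently,
$$
|\Delta c_j|/\tau_j\le|\Delta\hat a_j|+C\eta_j,\qquad \underline{\psi_j}\,|\Delta c_j|/\tau_j\le C\eta_j.\tag{23}
$$

Let $J$ be the smaller depth. We claim that, in both chains and for $j\le J+1$,
$$
|\Delta\dot c_j|\le\rho_j^\gamma,\qquad\rho_j:=|\Delta c_j|/\tau_j+\eta_j .\tag{24}
$$
If (24) holds at level $j$, then (20), (22), (23) and the boundedness of $\dot Y_j$ give
$$
\underline{\psi_j}\,|\Delta\dot c_j|\le C\eta_j^\gamma,\qquad|\Delta\dot Y_j|\le C\eta_j^\gamma.\tag{25}
$$

Consider first $j=J,J+1$. If the depths agree, both derivatives in (24) vanish. If they differ, the third entry of $W$ gives $\eta_j\ge1$, while $|\Delta\dot c_j|\le1$.

Now assume (24) at levels $j$ and $j+1$, where $2\le j\le J$. The function $S'$ is even and nonincreasing on $[0,\infty)$. Its minimum on any interval is thus attained at an endpoint. Therefore
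$$
\underline{\Gamma_j}\,|\Delta\hat a_j|\le|\Delta S(\hat a_j)|=\Big|\Delta\operatorname{tri}\Big(\frac{c_{j-1}}{\varepsilon\tau_j}\Big)\Big|\le\frac{C\rho_{j-1}}\varepsilon .
$$
By (23), $\underline{\Gamma_j}\rho_j\le C\rho_{j-1}/\varepsilon$. Also $|\Delta\Gamma_j|\le C(\rho_{j-1}/\varepsilon)^\gamma$, and $\Gamma$ is bounded. From (20), (22) and (25),
$$
|\Delta\dot c_{j-1}|\le\varepsilon\big(C|\Delta\Gamma_j|+\underline{\Gamma_j}\rho_j^\gamma+C\eta_{j+1}^\gamma\big)\le C\varepsilon^{1-\gamma}\rho_{j-1}^\gamma .
$$
We fix $\varepsilon$ so small that $C\varepsilon^{1-\gamma}\le1$. This proves (24).

Since $|\psi'|\le C\psi^\gamma$, we have $\underline{\psi_j'}|\Delta\hat a_j|\le C\eta_j^\gamma$. Then (21), (22) and (25) give
$$
|\Delta\dot U_j|\le C\tau_j^{p-1}\min\{1,\eta_j\}^\gamma\tag{26}
$$
for $j\le J$. If the depths agree, the same argument covers $j=J+1$, and all later entries vanish. If they differ, (26) holds for $j>J$ because $\eta_j\ge1$.

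Split the sum of (26) at $\tau_j^p=D$. Both parts are geometric, since $0<p-1<p\gamma$, and the total is at most $CD^{1-1/p}$. The remaining entries of $\dot W$ differ by at most $CD^\gamma$. This proves (b).

**(c)** The entries $U_j$ with $j>i$ have total norm at most $C\tau_i^p$, which proves the second claim.

By (16), $|2\varepsilon\tau_j\ell_j-y|\le7\tau_{j-1}$. So $\ell_2$ has boundedly many possible values, and so does $\ell_{j+1}$ once $\ell_j$ is given. Put $i'=\min\{i,J\}$. There are at most $C^i$ choices for $i'$ and the labels $\ell_2,\dots,\ell_{i'}$ of both chains.

Each such choice fixes the entry $2\tau_J^p$ to within $2\tau_i^p$. By (18), the other entries up to level $i$ are $C^i$-Lipschitz functions of five numbers in $[-2,2]$: the time modulo $1$, and $c_{i'}^\sigma,c_{i'+1}^\sigma$ for $\sigma=0,1$. A grid of mesh $C^{-i}\tau_i^p$ in these numbers gives the required covering, after enlarging $C$. ∎

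### C. A finite-dimensional internal model

We use two published results.

*Hunt–Kaloshin [15].* Let $\mathcal X$ be a compact subset of a real Hilbert space, with finite upper box-counting dimension $d$. Suppose that its thickness exponent is zero, that is, $\mathcal X$ lies within $\delta$ of a subspace of dimension $\delta^{-o(1)}$ as $\delta\to0$. If $N_1$ is a positive integer and $0<\vartheta<1-2d/N_1$, there is a bounded linear map $L$ to $\mathbb R^{N_1}$ with $\|\xi-\xi'\|\le C\|L\xi-L\xi'\|^\vartheta$ on $\mathcal X$.

*McShane [21].* A bounded Hölder or Lipschitz map from a subset of one Euclidean space to another extends to a bounded map on the whole space, with the same exponent.

By Lemma 3(c), the first result applies to the closure of the set of code values, for any $\vartheta<1$. Choose $\vartheta$ with
$$
\alpha':=\vartheta(1-1/p)>\alpha,\qquad \vartheta/p\ge\beta .
$$
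Lemma 3(b) then gives $\|\Delta L\dot W\|\le C\|\Delta LW\|^{\alpha'}$ and $|\Delta Y|\le C\|\Delta LW\|^\beta$.

We now let the depth grow with time. Assume $y=0$ on $(-\infty,0]$. For integers $l\ge-1$, let $W^{[l]}$ and $Y^{[l]}$ be the code and its output at depth $l+3$. Call $l$ *active* on $[l,l+2)$. At each $t\ge0$, one even index and one odd index are active. Define
$$
w_y=\Big(\cos\pi t,\ \sin\pi t,\ \big(\psi(\tfrac{t-l}2)LW^{[l]}\big)_{l\text{ active}}\Big),\qquad H_y=\sum_{l\text{ active}}\varphi(\tfrac{t-l}2)Y^{[l]},
$$
with the even index listed first. The path $w_y$ is $C^1$, and $w_y,\dot w_y$ are bounded uniformly in $y$. Its initial point does not depend on $y$. By Lemma 3(a), $|H_y(t)-y(t)|\le2^{-t}$.

Compare two such paths at arbitrary times, and put $D=\|\Delta w_y\|$. Let $\Psi=\psi(\frac{t-l}2)$ be the weight of one block. The weights and their derivatives differ by at most $CD$, so (22) gives $\underline\Psi\|\Delta LW\|\le CD$. Using (22) again, together with $|\dot\Psi|\le C\Psi^\gamma$ and $\varphi\le\psi$, we obtain
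$$
\|\Delta(\dot\Psi LW)\|\le CD^\gamma,\qquad\|\Delta(\Psi L\dot W)\|\le CD^{\alpha'},\qquad|\Delta H_y|\le CD^\beta .
$$
Thus $\dot w_y$ and $H_y$ are well-defined Hölder functions of the point $w_y(t)$. McShane's theorem provides bounded maps $f_0$ and $h_0$, respectively $\alpha'$-Hölder and $\beta$-Hölder, such that for every such $y$,
$$
\dot w_y=f_0(w_y),\qquad|h_0(w_y(t))-y(t)|\le2^{-t}.\tag{27}
$$
For vector signals we take $n$ copies and keep the notation.

### D. Selection of the solution

Let $y$ now be the signal of Step III, extended by zero to negative times. It remains to make a Hölder system follow the particular solution $w_y$ of (27).

**1) A recursion of fixed dimension.** Let $X_\nu$ consist of $y_\nu$, $y_{\nu+1}$ and the following chain states at time $t_\nu$. For each component of $y$ and each active $l$, we include the chains of depth $l+3$ that have had a level-one reset in $[l,t_\nu]$. Both chains have such a reset by time $l+1/66$, before their weight $\Psi$ becomes nonzero. By Lemma 2, we may regard $X_\nu$ as a point of $\mathbb R^{30n}$, padded with zeros. The point $X_0$ is fixed.

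The signal $y$ is affine on $[t_\nu,t_{\nu+1}]$, and this interval contains finitely many resets of the active chains. By Lemma 2, the required states at these resets and at $t_{\nu+1}$ are Lipschitz functions of $X_\nu$. Between resets, $W(t)$ is determined by the two chain states at the start of the subinterval. By Lemmas 2 and 3(a), it is a single-valued function of admissible pairs of states with common $y$. For fixed labels, (18) shows that this function is Lipschitz, uniformly in $t$. By (P), it is Lipschitz on the whole set of such pairs. Together with (4) and the bound on $\dot w_y$, this gives Lipschitz maps $M_\nu,O_\nu$ with
$$
X_{\nu+1}=M_\nu(X_\nu,Z_\nu),\qquad w_y(t)=O_\nu(t,X_\nu)\quad(t_\nu\le t\le t_{\nu+1}).
$$
We extend them to bounded Lipschitz maps on the whole space. Their constants may grow arbitrarily with $\nu$.

**2) Running the recursion at small amplitude.** Let $\Theta$ apply $\xi\mapsto\operatorname{sign}(\xi)\min\{1,|\xi|\}^\alpha$ to each entry. Let $k_\nu(t,s,B,\hat d)$ be the integrand in (3), which is bounded and Lipschitz. Introduce registers $P,Q_0,Q_1$, with the index of $Q$ read modulo $2$. On $[t_\nu,t_{\nu+1}]$, set $\dot Q_\nu=0$ and
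$$
\begin{aligned}
\dot P&=\delta_\nu k_\nu-\kappa_\nu\omega_{\nu,3}\,\Theta(P),\\
\dot Q_{\nu+1}&=-\kappa_\nu\omega_{\nu,2}\,\Theta\big(Q_{\nu+1}-\delta_{\nu+1}M_\nu(Q_\nu/\delta_\nu,P/\delta_\nu)\big).
\end{aligned}\tag{28}
$$
The initial values are $P=0$, $Q_0=\delta_0X_0$ and $Q_1=0$.

We choose the positive constants in two stages. If $\delta_{\nu+1}\le\delta_\nu$, the Lipschitz constants of the arguments of $\Theta$ are bounded independently of the $\delta$'s. So we first choose $\kappa_\nu$ such that both $\Theta$-terms have supremum and $\alpha$-Hölder constant at most $\exp(-t_{\nu+1})$, jointly in time and state. We then choose a decreasing sequence $\delta_\nu$ such that $\delta_\nu k_\nu$ satisfies the same bound, and
$$
\delta_\nu\sup\|Z_\nu\|+\delta_{\nu-1}\sup\|X_{\nu-1}\|+\delta_{\nu+1}\sup\|X_{\nu+1}\|\le\min\big\{1,((1-\alpha)\kappa_\nu)^{1/(1-\alpha)}\big\}.\tag{29}
$$
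The suprema are over all inputs and are finite. The middle term is omitted for $\nu=0$. Each $\delta_\nu$ is subject to finitely many smallness conditions, so the choice is possible.

The scalar equation $\dot\xi=-\kappa_\nu\omega_{\nu,i}\Theta(\xi)$ has forward-unique solutions. It reaches zero by the end of the support of $\omega_{\nu,i}$ whenever $|\xi|$ starts below the right side of (29). By induction on $\nu$, the three thirds of $[t_\nu,t_{\nu+1}]$ therefore act as follows:

1. $P$ moves from $0$ to $\delta_\nu Z_\nu$.
2. $Q_{\nu+1}$ becomes exactly $\delta_{\nu+1}X_{\nu+1}$.
3. $P$ returns to $0$.

All registers remain bounded.

**3) Selecting $w_y$.** On $[t_\nu,t_{\nu+1}]$, define
$$
O(t,Q)=O_\nu\Big(t,\frac{Q_\nu}{\delta_\nu}\Big)+\Big[O_{\nu+1}\Big(t_{\nu+1},\frac{Q_{\nu+1}}{\delta_{\nu+1}}\Big)-O_\nu\Big(t_{\nu+1},\frac{Q_\nu}{\delta_\nu}\Big)\Big]\int_{t_\nu}^t\omega_{\nu,3}.
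$$
The pieces agree at the sampling times. So $O$ is Lipschitz for $0\le t\le T+1$, with some constant $\Lambda(T)\ge1$ that is nondecreasing in $T$. Along (28), the bracket vanishes during the last third, and hence $O(t,Q(t))=w_y(t)$.

Choose a positive, decreasing, piecewise affine $\mu$ with $\mu(t)\Lambda(t)\le\exp(-t)$ and $|\dot\mu(t)|\le\exp(-t)$. Set
$$
\dot w_0=f_0(w_0)-\mu(t)\,\Theta\big(w_0-O(t,Q)\big),\qquad w_0(0)=w_y(0).\tag{30}
$$
By (27), $w_y$ solves (30). For any other solution, $E=\|w_0-w_y\|$ satisfies
$$
\tfrac12\tfrac{d}{dt}E^2\le CE^{1+\alpha'}-\mu(t)E^{1+\alpha}\qquad\text{when }E\le1 .
$$
Since $\alpha'>\alpha$, the right side is negative for small $E>0$, uniformly on compact time intervals. Thus $E\equiv0$ and $w_0=w_y$.

**4) Removing the dependence on time.** Let $\mathcal H(t,\cdot)$ collect the right side of (28) and the last term of (30). By our choices, for every $T\ge0$, its supremum and its joint $\alpha$-Hölder constant on $\{t\ge T\}$ are at most $C\exp(-T)$. For (28), this uses that each piece vanishes near the ends of its interval.

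Add a state $\varrho$ with $\varrho(0)=1$ and $\dot\varrho=-\varrho$, saturating this field outside $[-1,1]$. Replace $t$ by $-\ln\varrho$, and extend $\mathcal H$ by zero for $\varrho\le0$ and by $\mathcal H(0,\cdot)$ for $\varrho\ge1$. The result is $\alpha$-Hölder in $\varrho$ as well. Indeed, for $\varrho/2\le\varrho'\le\varrho\le1$, the two values differ by at most
$$
C\varrho\,(2|\varrho-\varrho'|/\varrho)^\alpha\le C|\varrho-\varrho'|^\alpha.
$$
For $0\le\varrho'<\varrho/2$, they differ by at most $C\varrho\le C|\varrho-\varrho'|^\alpha$.

Take $w=(w_0,P,Q_0,Q_1,\varrho)$, let $f$ be the resulting vector field, and set $h(w)=h_0(w_0)$. Then (27) gives (5), and Lemma 1 is proved. ∎
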